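# A Short Proof of the Node-Attribute Quality Guarantee for Joint Sampling of Multiple Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawl of several Online Social Networks (OSNs) is useful when its averages are close to those of the merged network. The crawler QMSampler of Shuai, Yang, Shen, Yu and Chen rests on a lower bound for the probability that this happens for a node attribute under uniform sampling. We give a short, self-contained proof of the bound by computing one conditional mean: the expected estimation error, given that one particular person is sampled.

Read literally, the original statement is false. We prove it with unchanged constants in the setting that its derivation uses. The estimate is the stratified mean with known strata, the sample counts are the realized ones and are positive, and matching errors are additive and independent of the sample. The original noise term also needs the errors to average to zero, or one of two alternative conditions. Without such a condition, we prove the bound with a corrected noise term.

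## 1. INTRODUCTION

Many people hold accounts in several OSNs, so a faithful social dataset may have to be merged from several crawls. Shuai et al. [12] measure such a dataset by its *sampling quality*, the probability that a sample mean lies within $\epsilon$ of the mean of the perfectly merged network. For node attributes, they bound the quality in three cases: 1) *non-overlapping networks* (their Theorem 1); 2) *overlapping networks with an accurate matching oracle* (their Theorem 4); and 3) *overlapping networks with a practical matching oracle* of accuracy $\alpha$ (their Theorem 7). The third bound contains the other two and is the one that QMSampler optimizes. We therefore regard it as the main theorem. Two issues arise in proving it.

**Dependence among Samples.** Accounts are drawn without replacement, and a person in the overlap can be reached through either network. The proof in [12] imports the variance formula of stratified sampling for this purpose. A complete proof along that route must establish the formula and show that it applies to the merged sample. We work directly with the merged sample, using only that two persons who belong to the same networks are interchangeable.

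**Meaning of the Statement.** The bound needs three qualifications. First, the mean must be weighted by stratum size, as the imported formula presupposes. Second, the sample counts cannot be replaced by their expectations. Third, the noise term needs a further condition, such as the assumption of vanishing average error made inside the proof in [12]. None of the three can simply be dropped, so we do not claim the unqualified statement.

The contributions are as follows.

- We prove the bounds for the first two cases from one identity, Equation (3), for the stratified mean with known strata and positive realized counts. The proof applies to any number of networks.
- For additive matching errors independent of the sample, we prove the main bound under the averaging assumption of [12] and under two alternatives. We also give a corrected bound that needs none of the three.
- We give a counterexample for each qualification, and a valid bound in terms of expected counts.

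The results in [12] on degrees and clustering coefficients of the sampled subgraph, and on random walks, are not treated here. Section 2 discusses earlier proofs, Section 3 contains ours, Section 4 examines the qualifications, and Section 5 concludes.

## 2. RELATED WORK

The variance of a stratified mean is classical [4], and [12] quotes it from [11]. Cornfield [5] derives the variance within one stratum from inclusion indicators. The shortest derivation we know, presented for example by Duan [6], uses the fact that the sum of all draws is constant when the population is exhausted. Overlapping networks correspond to multiple-frame surveys, studied by Hartley [9], Fuller and Burmeister [7] and Bankier [3]. Conditioning on the realized counts is advocated by Holt and Smith [10]. For OSNs, Gjoka et al. [8] sample several relations on a common set of users.

The simplest complete route that we can assemble from this literature has four steps.

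1. Show that, given the counts, the merged sample splits into independent uniform samples of the strata. See [2, Appendix D.5.2] for the single-frame calculation.
2. Expand the variance of each stratum's sum into variances and covariances of draws.
3. Find the covariance from the constant total [6].
4. Add over the strata by independence.

Our proof replaces these steps by one conditional mean. It does not identify the law of the merged sample, solve for a covariance, or establish independence between strata. The ingredients are not new. We use the constant total as in [6], and computing a second moment by conditioning on one event is a standard device [1, Section 4.3]. For a single stratum, our argument is a rearrangement of Duan's and is about as long. The saving is that the same lines cover all strata and the overlap at once.

## 3. SAMPLING QUALITY

The ground truth $G$ consists of $N$ persons, and person $v$ has a fixed real attribute $a_v$. Let $\mu$ be the mean attribute in $G$. Persons who belong to exactly the same networks form a *stratum*. For two networks, the strata are

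$$U_1=G_1\setminus G_2,\qquad U_2=G_2\setminus G_1,\qquad U_3=G_1\cap G_2,$$

with empty strata omitted. Stratum $U_h$ has size $N_h$, weight $W_h=N_h/N$, mean $\mu_h$ and variance $\sigma_h^2=N_h^{-1}\sum_{v\in U_h}(a_v-\mu_h)^2$. The weights and the stratum of each sampled person are taken as known.

The crawler draws a fixed number $n(G_j)\ge1$ of accounts from each network $G_j$, uniformly without replacement and independently across networks. Let $S$ be the set of persons reached. Its *counts* are $n_h=|S\cap U_h|$, with total $n$. When all counts are positive, the *stratified mean* is

$$\hat\mu=\sum_h \frac{W_h}{n_h}\sum_{v\in S\cap U_h}a_v. \tag{1}$$

The quality $Q$ of an estimate is the probability that it differs from $\mu$ by less than $\epsilon>0$. The sampling term of [12] is

$$V(\mathbf n)=\sum_h \frac{W_h^2\sigma_h^2}{n_h}\left(1-\frac{n_h-1}{N_h-1}\right), \tag{2}$$

where $\mathbf n=(n_h)_h$ may have any positive real entries. A stratum with $N_h=1$ contributes zero.

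### 3.1 Non-Overlap Sampling

We isolate the only property of the crawl that is needed, so that the proof carries over to overlapping networks.

**Definition 1.** A random set of persons is *symmetric* if exchanging any two persons of the same stratum leaves its distribution unchanged.

**Theorem 1.** *If $S$ is symmetric and has fixed counts $n_h\ge1$, then*

$$\mathbb E[\hat\mu-\mu]=0,\qquad \mathbb E[(\hat\mu-\mu)^2]=V(\mathbf n),\qquad Q\ge1-\frac{V(\mathbf n)}{\epsilon^2}.$$

*In particular, this holds for a crawl of non-overlapping networks.*

**Proof.** For $v\in U_h$, put $x_v=W_h(a_v-\mu_h)/n_h$. These values sum to zero on every stratum, and the estimation error is

$$D=\hat\mu-\mu=\sum_{v\in S}x_v.$$

By symmetry, each person of $U_h$ is sampled with probability $n_h/N_h$. Hence $\mathbb E[D]=0$.

Fix $u\in U_h$ and condition on $u\in S$. Exchanges that do not move $u$ still preserve the distribution. The persons of any other stratum are thus equally likely to be sampled, and their values total $0$. Each remaining person of $U_h$ is sampled with probability $c_h=(n_h-1)/(N_h-1)$, and their values total $-x_u$. (Put $c_h=0$ if $N_h=1$.) Therefore

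$$\mathbb E[D\mid u\in S]=(1-c_h)\,x_u. \tag{3}$$

Writing $D^2=\sum_{u\in S}x_uD$, we obtain

$$\mathbb E[D^2]=\sum_u x_u\,P(u\in S)\,\mathbb E[D\mid u\in S]=\sum_h\frac{n_h}{N_h}(1-c_h)\sum_{u\in U_h}x_u^2=V(\mathbf n),$$

because $\sum_{u\in U_h}x_u^2=N_hW_h^2\sigma_h^2/n_h^2$. Chebyshev's inequality, $P(|D|\ge\epsilon)\le\mathbb E[D^2]/\epsilon^2$, gives the bound on $Q$. □

### 3.2 Overlap Sampling with an Accurate Matching Oracle

When the networks overlap, the oracle merges accounts of the same person, and the counts become random. No further calculation is required.

**Theorem 2.** *For a crawl of any number of networks with accurate matching, the conclusions of Theorem 1 hold conditionally on any attainable counts with all $n_h\ge1$.*

**Proof.** Two persons of the same stratum belong to the same networks. Exchanging them merely relabels the accounts of each network, so it preserves the distribution of $S$. It also leaves the counts unchanged. Thus $S$ is symmetric given its counts, and Theorem 1 applies. □

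### 3.3 Overlap Sampling with a Practical Matching Oracle

Following [12], we represent all effects of imperfect matching by additive errors in the recorded attributes. Condition on attainable counts with all $n_h\ge1$, and let the $i$-th sampled person of $U_h$ be recorded with error $\eta_{h,i}$. The *error model* assumes that the array $(\eta_{h,i})$ is independent of $S$ and that $\mathbb E[\eta_{h,i}^2]\le\tau_h^2$. The errors may be biased and correlated with one another. Applying (1) to the recorded values gives

$$\tilde\mu=\hat\mu+\bar\eta,\qquad \bar\eta=\sum_h\frac{W_h}{n_h}\sum_{i=1}^{n_h}\eta_{h,i}.$$

In [12], a record is correct with probability $\alpha\in(0,1]$. Otherwise, the size of its error is a difference of network means, which gives

$$\tau_1^2=\tau_2^2=(1-\alpha)\big(\mu(G_1)-\mu(G_2)\big)^2,\qquad \tau_3^2=\frac{1-\alpha}{2}\sum_{j=1}^2\big(\mu(G_j)-\mu_3\big)^2. \tag{4}$$

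Here $\mu(G_j)$ is the mean attribute in $G_j$. For $n\ge2$, the main bound of [12], in the form derived in its proof, is

$$Q\ge1-\frac{V(\alpha\mathbf n)+\nu}{\epsilon^2},\qquad\text{where}\quad \nu=\frac1{n-1}\sum_h n_h\tau_h^2. \tag{5}$$

The next theorem holds for arbitrary $\tau_h$, and hence for (4).

**Theorem 3.** *Under the error model, conditionally on attainable counts with all $n_h\ge1$, the quality of $\tilde\mu$ satisfies*

$$Q\ge1-\frac{V(\mathbf n)+\mathbb E[\bar\eta^2]}{\epsilon^2}\ge1-\frac{V(\mathbf n)+\sum_hW_h\tau_h^2}{\epsilon^2}. \tag{6}$$

*If $n\ge2$, then (5) holds under any one of the following conditions:*

*(a) the errors average to zero, that is, $\bar\eta=0$;*

*(b) the counts are proportional, that is, $n_h/n=W_h$ for all $h$;*

*(c) the errors are uncorrelated with mean zero, and $n_h\ge W_h\sqrt{n-1}$ for all $h$.*

**Proof.** The error $D=\hat\mu-\mu$ has mean zero and is independent of $\bar\eta$. Theorem 2 therefore gives

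$$\mathbb E[(\tilde\mu-\mu)^2]=V(\mathbf n)+\mathbb E[\bar\eta^2].$$

Since $\bar\eta$ is a convex combination of the errors, $\mathbb E[\bar\eta^2]\le\sum_hW_h\tau_h^2$. Chebyshev's inequality yields (6).

The function $V$ is non-increasing in each count, so $V(\mathbf n)\le V(\alpha\mathbf n)$. For (5), it remains to check that $\mathbb E[\bar\eta^2]\le\nu$. This is immediate under (a). Under (b), it follows from $W_h\le n_h/(n-1)$. Under (c), $\mathbb E[\bar\eta^2]\le\sum_hW_h^2\tau_h^2/n_h\le\nu$. □

Condition (a) is the assumption in [12] that the average error tends to zero, taken exactly and with the weights of (1). Under (b), $\tilde\mu$ is the ordinary sample mean, and no averaging assumption is needed. In all three cases, the proof shows that replacing $\mathbf n$ by $\alpha\mathbf n$ is unnecessary.

## 4. LIMITS OF THE GUARANTEE

The proof is now complete. This section explains the qualifications made in Section 1.

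### 4.1 Counterexamples

In each example, the attribute is constant on every stratum, so $V$ is identically zero.

**Example 1 (the weights).** Take two disjoint networks of four persons each, with attribute $0$ in $G_1$ and $1$ in $G_2$. Draw one person from $G_1$ and three from $G_2$. The unweighted sample mean is $3/4$, whereas $\mu=1/2$. For $\epsilon=1/8$ its quality is $0$, although the bound equals $1$.

**Example 2 (expected counts).** Take three strata of two persons each, with attribute $t\in\{0,6\}$ on the overlap and $0$ elsewhere. Draw one account from each network, match accurately, and let $\epsilon=1$. With expected counts substituted, the bound asserts $Q=1$.

With probability $1/4$, the crawl misses the overlap and the data do not depend on $t$. No estimate is at distance less than $1$ from both possible means, $0$ and $2$. Every estimator therefore has $Q\le7/8$ for one value of $t$.

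**Example 3 (the noise term).** Take three strata of 200 persons each, with attribute $t\in\{12,18\}$ on the overlap and $0$ elsewhere. Let $\alpha=1/2$ and $\epsilon=1$. Condition on the counts $(200,200,1)$, which are attainable with $n(G_1)=201$ and $n(G_2)=200$.

Equation (4) gives $\tau_1=\tau_2=0$ and $\tau_3^2=t^2/8$. Let the single overlap record have error $0$ with probability $1/2$, and errors $\pm t/2$ with probability $1/4$ each. Then $\nu=t^2/3200<1/8$, so (5) asserts $Q>7/8$.

For both values of $t$, the overlap record reads $18$ with probability at least $1/4$. The two possible means are $4$ and $6$, so every estimator has $Q\le7/8$ for one value of $t$. Thus (5) can fail for every choice of estimator, even when the errors have mean zero.

### 4.2 A Bound with Expected Counts

A crawler must plan before it sees the counts. Expected counts can be used at the price of a factor of two and a term for missed strata. The proof bounds the classical second-order expansion of a reciprocal count [4, 13].

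**Corollary 4.** *Let $m_h=\mathbb E[n_h]$. Suppose that the error model holds, with the same $\tau_h$, for all attainable positive counts. Define $\tilde\mu$ arbitrarily if a stratum is missed. Then, unconditionally,*

$$Q\ge1-\frac{2V(\mathbf m)+\sum_hW_h\tau_h^2}{\epsilon^2}-\sum_he^{-m_h}.$$

**Proof.** Fix $h$, and write $m=m_h$ and $p=m/N_h$. A given person of $U_h$ is missed with probability $1-p$. Within each network, missing some accounts only makes another account more likely to be drawn. Since the networks are crawled independently, any $k$ given persons of $U_h$ are all missed with probability at most $(1-p)^k$.

Taking $k=N_h$ gives $P(n_h=0)\le e^{-m}$. Taking $k=2$ shows that the inclusion indicators have non-positive covariances, so $\operatorname{Var}(n_h)\le m(1-p)$.

For $k\ge1$,

$$\frac1k=\frac1m-\frac{k-m}{m^2}+\frac{(k-m)^2}{km^2}\le g(k):=\frac1m-\frac{k-m}{m^2}+\frac{(k-m)^2}{m^2}.$$

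Also $g(0)\ge1\ge1/N_h$. Consequently,

$$\mathbb E\left[\Big(\frac1{n_h}-\frac1{N_h}\Big)\mathbf 1_{\{n_h\ge1\}}\right]\le\mathbb E[g(n_h)]-\frac1{N_h}\le\frac1m-\frac1{N_h}+\frac{1-p}{m}=2\Big(\frac1m-\frac1{N_h}\Big).$$

The $h$-th term of (2) is a fixed non-negative multiple of $1/n_h-1/N_h$. Averaging (6) over the positive count vectors, and treating every other outcome as a failure, proves the bound. □

## 5. CONCLUSION

For uniform crawls with known strata and positive realized counts, the node-attribute guarantee behind QMSampler reduces to Equation (3). Additive matching errors that are independent of the sample contribute one further term. The original form of that term is valid under each condition of Theorem 3, and Equation (6) replaces it otherwise. Guarantees for estimated stratum sizes, and for allocations that adapt to the observed attributes, would need a separate analysis.
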